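\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bi}[1]{\boldsymbol{#1}}

\begin{document}

\begin{center}
{\LARGE The Gini Covariance Matrix \\[1ex] from Univariate Projections}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip\bigskip
\textbf{Abstract}
\end{center}

Dang, Sang and Weatherall showed that the Gini covariance matrix of an elliptical distribution is diagonalized by the eigenvectors of the scatter parameter, and they found its eigenvalues. We prove their theorem by computing one scalar expectation in two ways and differentiating. The proof uses neither the ellipticity of pairwise differences nor the decomposition of a spherical vector into an independent radius and direction. It needs only that the Gini mean difference of each univariate projection be proportional to the scale of that projection. This condition is strictly weaker than ellipticity, and it is necessary for the formula to hold in all linear coordinate systems. Existence, uniqueness and affine equivariance of the transformation-retransformation version follow in a few more lines.

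\section{Introduction}

The Gini mean difference (GMD) measures the spread of a random variable by the expected distance between two independent copies. Dang, Sang and Weatherall (2016) used spatial ranks to define a multivariate counterpart, the Gini covariance matrix (GCM), which exists whenever the mean does. Their main structural result, Theorem 2.1 of that paper, gives the spectral decomposition of the GCM at an elliptical distribution. It justifies principal component analysis based on the GCM, and it supplies the normalization of their affine equivariant version.

Their proof follows Taskinen {\em et al.} (2012) and rests on two facts about multivariate laws. The first, obtained from characteristic functions, is that the difference of two independent copies of an elliptical vector is elliptical. The second is that a spherical vector is the product of a radius and an independent uniform direction (Cambanis {\em et al.}, 1981). The same representation is the starting point for the spatial sign covariance matrix in D\"urre {\em et al.} (2016) and in the recent account of Feng (2026). For the eigenvectors alone, symmetry under sign changes is enough; see Marden (1999), Visuri {\em et al.} (2000) and Raymaekers and Rousseeuw (2019) for results of this kind. The two facts are used to get the eigenvalues.

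In this paper we dispense with both facts. The GCM is the derivative of $B\mapsto \E\|B(\bi X_1-\bi X_2)\|$ at the identity matrix. This expectation is, up to a constant, an average of univariate GMDs of projections, and under an elliptical model those are known by scaling. The resulting proof is about as long as the earlier calculation, with no theory of elliptical distributions behind it. Its only analytic tools are Tonelli's theorem and dominated convergence. It also applies unchanged to some distributions whose pairwise differences are not elliptical.

The ingredients have been used before for other purposes. Writing a Euclidean norm as an average of absolute projections is classical. Koshevoy and Mosler (1997) related the multivariate GMD to univariate Gini indices of linear combinations. The same averaging opens the proof of Theorem 2 of Molchanov {\em et al.} (2014), where $\E\|\bi Y\|$ is identified with a multiple of the mean width of a zonoid. Differentiating the mean width along linear maps is the method of Giannopoulos and Milman (2000) for extremal positions of convex bodies. Our contribution is to combine these devices into a proof of the eigenvalue formula.

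Section 2 recalls the definitions, states the theorem and identifies the hypothesis that the proof needs. It then treats the affine equivariant version. Section 3 has closing comments. The proofs are in the Appendix, and the first of them can be read independently of the others.

\section{Gini Covariance Matrices and Projections}

\subsection{Gini Mean Difference and Gini Covariance Matrix}

The GMD of an integrable random variable $\xi$ is $\sigma_g(\xi)=\E|\xi-\xi'|$, where $\xi'$ is an independent copy of $\xi$. Throughout, $\bi X$ is a $d$-variate random vector with distribution $F$ and a finite first moment, and $\bi X_1,\bi X_2$ are independent copies of it. Coordinates of vectors are written in light type, and $\bi e_1,\dots,\bi e_d$ is the standard basis. The spatial sign is $\bi s(\bi x)=\bi x/\|\bi x\|$, with $\bi s(\bi 0)=\bi 0$, and the spatial rank is $\bi r(\bi x)=\E\,\bi s(\bi x-\bi X)$.

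\begin{definition}
The Gini covariance matrix of $\bi X$ is $\bi\Sigma_g=\bi\Sigma_g(\bi X)=2\E[\bi X\bi r^T(\bi X)]$.
\end{definition}

Exchanging $\bi X_1$ and $\bi X_2$ in $2\E[\bi X_1\bi s^T(\bi X_1-\bi X_2)]$ and averaging the two expressions gives
\begin{equation}\label{eqn:gcm}
\bi\Sigma_g=\E\frac{(\bi X_1-\bi X_2)(\bi X_1-\bi X_2)^T}{\|\bi X_1-\bi X_2\|}.
\end{equation}
Such ratios are read as zero when $\bi X_1=\bi X_2$.

\subsection{Eigenvectors and Eigenvalues}

A random vector is {\em spherical} if its law is unchanged by every orthogonal matrix. We write $\bi U$ for a uniformly distributed unit vector, which is spherical, and put $\kappa=\E|U_1|>0$.

\begin{definition}
The vector $\bi X$ is elliptical with center $\bi\mu$ and positive definite scatter parameter $\bi\Sigma$ if $\bi Z=\bi\Sigma^{-1/2}(\bi X-\bi\mu)$ is spherical. The distribution of $\bi Z$ is denoted by $F_0$.
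\end{definition}

This includes the model of Dang {\em et al.} (2016), where $\bi X$ has density $|\bi\Sigma|^{-1/2}g\{(\bi x-\bi\mu)^T\bi\Sigma^{-1}(\bi x-\bi\mu)\}$, since $\bi Z$ then has density $g(\|\bi z\|^2)$. We do not require a density.

\begin{theorem}[Dang, Sang and Weatherall]\label{thm:main}
Let $\bi X$ be elliptical with a finite first moment and scatter parameter $\bi\Sigma=V\Lambda V^T$, where $V$ is orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Then
\begin{equation}\label{eqn:main}
\bi\Sigma_g=V\Lambda_gV^T,\qquad
\Lambda_g=c(F)\,\E\left[\frac{\Lambda^{1/2}\bi U\bi U^T\Lambda^{1/2}}{\sqrt{\bi U^T\Lambda\bi U}}\right],
\end{equation}
and $\Lambda_g$ is diagonal with entries
\begin{equation}\label{eqn:eig}
\lambda_{g,i}=c(F)\,\E\left[\frac{\lambda_iU_i^2}{\sqrt{\sum_{j=1}^d\lambda_jU_j^2}}\right].
\end{equation}
The constant is $c(F)=\sigma_g(Z_1)/\kappa=\E\|\bi Z-\bi Z'\|$, where $\bi Z,\bi Z'$ are independent with distribution $F_0$.
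\end{theorem}

The proof evaluates $\E|\bi U^TB\bi Y|$, with $\bi Y=V^T(\bi X_1-\bi X_2)$, once by averaging over $\bi U$ first and once by averaging over $\bi Y$ first. The theorem is the derivative of the resulting identity at $B=\bi I_d$.

\begin{remark}
The first expression for $c(F)$ involves only one marginal of $F_0$. Since $\kappa=\Gamma(d/2)/\{\sqrt\pi\,\Gamma[(d+1)/2]\}$, the standard normal value $\sigma_g(Z_1)=2/\sqrt\pi$ gives $c(F)=2\Gamma[(d+1)/2]/\Gamma(d/2)$. This agrees with Remark 2.3 of Dang {\em et al.} (2016).
\end{remark}

\subsection{The Projection Condition}

Ellipticity enters the proof of \eqref{eqn:main} only through the relation
\begin{equation}\label{eqn:cond}
\sigma_g(\bi a^T\bi X)=m\sqrt{\bi a^T\bi\Sigma\bi a}\qquad\mbox{for all }\bi a\in\mathbb R^d,
\end{equation}
with $m$ a constant. The next two results are not needed for Theorem \ref{thm:main}. The first says that \eqref{eqn:cond} is exactly what the formula requires if it is to survive linear changes of coordinates.

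\begin{proposition}\label{prop:iff}
Let $\bi X$ have a finite first moment, let $\bi\Sigma$ be positive definite and let $m\ge0$. Then \eqref{eqn:cond} holds if and only if, for every nonsingular $A$, the matrix $\bi\Sigma_g(A\bi X)$ is given by \eqref{eqn:main} with $V\Lambda V^T=A\bi\Sigma A^T$ and with $m/\kappa$ in place of $c(F)$.
\end{proposition}

The second says that the argument covers cases in which the elliptical representation of $\bi X_1-\bi X_2$ is unavailable.

\begin{proposition}\label{prop:ex}
For each $d\ge2$ there is a random vector $\bi X$ with a positive density and a finite first moment such that \eqref{eqn:cond} holds with $\bi\Sigma=\bi I_d$, but $\bi X_1-\bi X_2$ is not elliptical.
\end{proposition}

\begin{remark}
Sufficiency of \eqref{eqn:cond} can also be deduced from Theorem 2 of Molchanov {\em et al.} (2014). That theorem says that, for an integrable $\bi Y$, the numbers $\E|\bi a^T\bi Y|$ determine $\E h(\bi Y)$ for every nonnegative, measurable, even function $h$ that is homogeneous of degree one. Its proof relies on the uniqueness of the generating measure of a zonoid. For the kernel in \eqref{eqn:gcm}, one differentiation takes the place of that result.
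\end{remark}

\subsection{The Affine Equivariant Version}

For elliptical $F$, Dang {\em et al.} (2016) define the transformation-retransformation version $\bi\Sigma_G$ of the GCM as the positive definite solution $S$ of
\begin{equation}\label{eqn:tr}
S=\frac{d}{c(F)}\,\E\frac{(\bi X_1-\bi X_2)(\bi X_1-\bi X_2)^T}{\sqrt{(\bi X_1-\bi X_2)^TS^{-1}(\bi X_1-\bi X_2)}}.
\end{equation}
If $A$ is nonsingular, then $(A\bi\Sigma A^T)^{-1/2}A\bi\Sigma^{1/2}$ is orthogonal. So $A\bi X+\bi b$ is elliptical with scatter parameter $A\bi\Sigma A^T$ and the same $F_0$, and it has the same constant $c(F)$. Their Theorem 2.2 asserts that $\bi\Sigma_G$ is affine equivariant. Formula \eqref{eqn:eig} gives this together with the existence and uniqueness that the definition presupposes.

\begin{theorem}\label{thm:tr}
Let $\bi X$ be as in Theorem \ref{thm:main} and not almost surely constant. Then $\bi\Sigma$ is the unique positive definite solution of \eqref{eqn:tr}. In particular, $\bi\Sigma_G(A\bi X+\bi b)=A\bi\Sigma_G(\bi X)A^T$ for every nonsingular $A$ and every $\bi b\in\mathbb R^d$.
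\end{theorem}

Existence and uniqueness are also covered by the general theory of scatter M-functionals (D\"umbgen {\em et al.}, 2015). Our direct argument compares extreme eigenvalues, as D\"urre {\em et al.} (2016, Proposition 1) do for spatial signs.

\section{Conclusion}

The spectral decomposition of the GCM at an elliptical distribution follows from the scale equivariance of the univariate GMD. Averaging over projections gives the multivariate GMD of every linear image of $\bi X$, and one derivative gives the matrix. The joint law of the pairwise difference never has to be identified, which is why the argument extends to all distributions satisfying \eqref{eqn:cond}.

\section{Appendix}

\noindent{\bf Proof of Theorem \ref{thm:main}}.
If $\bi W$ is spherical, then $\bi a^T\bi W$ has the law of $\|\bi a\|W_1$, because an orthogonal matrix takes $\bi a$ to $\|\bi a\|\bi e_1$. For $\bi W=\bi Z$ this gives \eqref{eqn:cond} with $m=\sigma_g(Z_1)$. Applying it also to $\bi U$, and putting $\bi Y=V^T(\bi X_1-\bi X_2)$, we have for all $\bi a$
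$$
\E|\bi a^T\bi U|=\kappa\|\bi a\|,\qquad \E|\bi a^T\bi Y|=m\|\Lambda^{1/2}\bi a\|.
$$
Take $\bi U$ independent of $\bi Y$. By Tonelli's theorem, for every $d\times d$ matrix $B$,
\begin{equation}\label{eqn:key}
\kappa\,\E\|B\bi Y\|=\E|\bi U^TB\bi Y|=m\,\E\|\Lambda^{1/2}B^T\bi U\|.
\end{equation}
Set $B=\bi I_d+t\bi e_i\bi e_j^T$ and differentiate the outer terms at $t=0$. The difference quotients of the two norms are bounded by $|Y_j|$ and $\sqrt{\lambda_j}$, so dominated convergence and \eqref{eqn:gcm} give
$$
(V^T\bi\Sigma_gV)_{ij}=\E\frac{Y_iY_j}{\|\bi Y\|}=\frac m\kappa\,\lambda_j\,\E\frac{U_iU_j}{\sqrt{\bi U^T\Lambda\bi U}}.
$$
For $i\ne j$ the last expectation is zero, as one sees by changing the sign of $U_i$. This proves \eqref{eqn:main} and \eqref{eqn:eig} with $c(F)=m/\kappa$. Finally, \eqref{eqn:key} for $F_0$, with $B=V=\Lambda=\bi I_d$, reads $\kappa\,\E\|\bi Z-\bi Z'\|=m$.
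\hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Proposition \ref{prop:iff}}.
If $\bi X$ satisfies \eqref{eqn:cond}, then $A\bi X$ satisfies it with $A\bi\Sigma A^T$ and the same $m$. The derivation of \eqref{eqn:main} above therefore applies to $A\bi X$.

Conversely, take traces in \eqref{eqn:main} for $A\bi X$. Since $V^T\bi U$ has the law of $\bi U$,
$$
\E\|A(\bi X_1-\bi X_2)\|=\frac m\kappa\,\E\sqrt{\bi U^T\Lambda\bi U}=\frac m\kappa\,\E\|\bi\Sigma^{1/2}A^T\bi U\|.
$$
The outer terms are continuous in $A$, so they agree for singular $A$ too. The choice $A=\bi e_1\bi a^T$ gives \eqref{eqn:cond}.
\hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Proposition \ref{prop:ex}}.
Let $f_0$ be the density proportional to $(1+\|\bi x\|^2)^{-(d+3)/2}$. It is a rescaled $t$ density with three degrees of freedom, and its characteristic function is $\varphi_0(\bi t)=(1+\|\bi t\|)e^{-\|\bi t\|}$. Choose a nonzero smooth real function $\eta$ with compact support in $(1,2)$ and $\int\eta=0$. For small $\varepsilon>0$ put
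$$
\varphi(\bi t)=\left\{\varphi_0^2(\bi t)+\varepsilon\, t_1^2\,\eta(\|\bi t\|)\right\}^{1/2}.
$$
The function $\varphi-\varphi_0$ is real, even, smooth and supported in $1\le\|\bi t\|\le2$. Its derivatives of orders $0$ through $d+3$ are uniformly $O(\varepsilon)$. Its inverse Fourier transform $q$ is therefore real, has integral zero, and satisfies $|q(\bi x)|\le C\varepsilon(1+\|\bi x\|)^{-d-3}$ with $C$ independent of $\varepsilon$. For small $\varepsilon$ we have $|q|\le f_0/2$. Then $f_0+q$ is a positive density with a finite first moment and characteristic function $\varphi$.

Let $\bi X$ have this density, so that $\bi X_1-\bi X_2$ has characteristic function $\varphi^2$. For a unit vector $\bi a$, the identity $|y|=\frac2\pi\int_0^\infty(1-\cos ry)r^{-2}dr$ gives
$$
\sigma_g(\bi a^T\bi X)=\frac2\pi\int_0^\infty\frac{1-\varphi_0^2(r\bi e_1)}{r^2}\,dr-\frac{2\varepsilon a_1^2}{\pi}\int_0^\infty\eta(r)\,dr.
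$$
The last term vanishes, so \eqref{eqn:cond} holds with $\bi\Sigma=\bi I_d$.

Suppose that $\bi X_1-\bi X_2$ were elliptical with scatter parameter $M$. Its center would be its mean $\bi 0$, so $\E|\bi a^T(\bi X_1-\bi X_2)|$ would be a positive multiple of $\sqrt{\bi a^TM\bi a}$. Then $M$ would be a multiple of $\bi I_d$, and $\varphi^2(\bi t)$ would depend only on $\|\bi t\|$. But $\varphi^2(r\bi e_1)-\varphi^2(r\bi e_2)=\varepsilon r^2\eta(r)$ is not identically zero.
\hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{thm:tr}}.
Write $c=c(F)>0$. Multiplying \eqref{eqn:tr} by $S^{-1/2}$ on the left and on the right shows that it is equivalent to
$$
\bi\Sigma_g(S^{-1/2}\bi X)=\frac cd\,\bi I_d.
$$
The vector $S^{-1/2}\bi X$ has scatter parameter $S^{-1/2}\bi\Sigma S^{-1/2}$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_d>0$, say. If $S=\bi\Sigma$, they all equal one, and the equation holds by Theorem \ref{thm:main} and $\E U_i^2=1/d$.

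Conversely, let $S$ be a solution. Since $\gamma_d\le\sum_j\gamma_jU_j^2\le\gamma_1$, formula \eqref{eqn:eig} for $S^{-1/2}\bi X$ gives
$$
\frac cd=\lambda_{g,1}\ge\frac cd\sqrt{\gamma_1},\qquad
\frac cd=\lambda_{g,d}\le\frac cd\sqrt{\gamma_d}.
$$
Thus $\gamma_1\le1\le\gamma_d$, which forces $S=\bi\Sigma$. Applying this to $A\bi X+\bi b$ yields $\bi\Sigma_G(A\bi X+\bi b)=A\bi\Sigma A^T=A\bi\Sigma_G(\bi X)A^T$.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{chs} Cambanis, S., Huang, S. and Simons, G. (1981). On the theory of elliptically contoured distributions. {\em J. Multivariate Anal.} {\bf 11}, 368--385.

\bibitem{dsw} Dang, X., Sang, H. and Weatherall, L. (2016). Gini covariance matrix and its affine equivariant version. arXiv:1610.07925.

\bibitem{dps} D\"umbgen, L., Pauly, M. and Schweizer, T. (2015). M-functionals of multivariate scatter. {\em Statistics Surveys} {\bf 9}, 32--105.

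\bibitem{dtv} D\"urre, A., Tyler, D.E. and Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. {\em Statist. Probab. Lett.} {\bf 111}, 80--85.

\bibitem{feng} Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

\bibitem{gm} Giannopoulos, A.A. and Milman, V.D. (2000). Extremal problems and isotropic positions of convex bodies. {\em Israel J. Math.} {\bf 117}, 29--60.

\bibitem{km} Koshevoy, G.A. and Mosler, K. (1997). Multivariate Gini indices. {\em J. Multivariate Anal.} {\bf 60}, 252--276.

\bibitem{marden} Marden, J.I. (1999). Some robust estimates of principal components. {\em Statist. Probab. Lett.} {\bf 43}, 349--359.

\bibitem{mss} Molchanov, I., Schmutz, M. and Stucki, K. (2014). Invariance properties of random vectors and stochastic processes based on the zonoid concept. {\em Bernoulli} {\bf 20}, 1210--1233.

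\bibitem{rr} Raymaekers, J. and Rousseeuw, P.J. (2019). A generalized spatial sign covariance matrix. {\em J. Multivariate Anal.} {\bf 171}, 94--111.

\bibitem{tko} Taskinen, S., Koch, I. and Oja, H. (2012). Robustifying principal component analysis with spatial sign vectors. {\em Statist. Probab. Lett.} {\bf 82}, 765--774.

\bibitem{vko} Visuri, S., Koivunen, V. and Oja, H. (2000). Sign and rank covariance matrices. {\em J. Statist. Plann. Inference} {\bf 91}, 557--575.

\end{thebibliography}

\end{document}
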